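\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\nxt}{next}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\SN}{\mathit{SN}}

\title{Convergence of Synchronous Majority Diffusion on Directed Networks
is PSPACE-complete: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents in a directed graph who hold binary opinions and, all at
once, follow the majority of their influencers. Chistikov, Lisowski, Paterson
and Turrini proved that it is PSPACE-complete to decide whether the opinions
stabilise, either from a given start or from every start. We obtain both
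theorems from one short reduction. Its network is a monotone circuit closed
into a loop, plus a single extra agent, and no agent has more than three
influencers.
\end{abstract}

\section{Introduction}

Threshold models, going back to \citet{Granovetter78}, describe how an opinion
travels through a population: a person adopts it once enough others have done
so. In one of the most basic versions, agents sit at the nodes of a directed
graph and, in every round, each of them gives up its opinion if most of its
influencers hold the opposite one.

This process need not come to rest. One can therefore ask whether it does so
from given initial opinions, and whether it does so from all of them.
\citet{CLPT20} showed that both questions are PSPACE-complete. Making a
majority network run a computation is the easier part of their proof. The
harder part is to bring the whole network to rest when the computation ends,
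and also when the initial opinions do not describe a computation at all. For
this they attach to the circuit a \emph{fuse line}, which watches every signal,
an oscillating clique called the \emph{alarm}, and a \emph{valve} between the
two. We show that the circuit can stop itself.

\paragraph{Our contribution.}
We reprove both theorems, in the same model, with the help of two observations.
First, one agent, the \emph{flag}, can serve at once as the acceptance bit of
the computation, as the constant $0$ that majority needs to compute a
conjunction, and as the switch that stops the network. Second, contradictory
data need not be detected. By monotonicity, data with surplus ones raise the
flag whenever the correct data below them would. All other malformed data are
erased by one conjunction inside the circuit.

The convergence proof then has two short cases: the flag is raised at some
time, or it never is. The fuse line, valve and alarm disappear, along with the
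three lemmas that analyse them. So do the precomputed labelling of the inner
layers of the circuit and the appeal to a separate PSPACE-complete problem for
each theorem. The only external result we use is the textbook translation of
polynomial-time algorithms into circuits. As a by-product, three influencers
per agent suffice, where \citet{CLPT20} report six.

\paragraph{Related literature.}
The proof of \citet{CLPT20} is the only earlier proof of these theorems that
we know. Several of our ingredients come from it or are standard.

\begin{description}
\item[Circuits in Majority Networks]
From \citet{CLPT20} we keep the overall plan: a layered dual rail circuit has
its outputs fed back to its inputs, and its gates are majorities with one
argument held constant. A majority of three also passes on one argument while
the other two differ, and blocks it when they agree. \citet{DB26} use this to
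show that detecting a cycle of a fixed period $k\ge2$ is NP-complete when the
local rules are circuits of majority gates. Our feedback edges work in the same
way.

\item[Monotone Simulation]
Removing negations by carrying each bit with its complement is classical
\citep{Goldschlager77}. \citet{MRRS16} embed asynchronous Boolean networks
without negative loops into monotone ones in this way, and map strings with too
few ones to the zero string. Our Lemma~\ref{l:rail} is in the same spirit.

\item[Halting from Every Configuration]
It is known to be PSPACE-hard to decide whether a space-bounded machine halts
from every configuration \citep{Papadimitriou94,FP08}. Lemma~\ref{l:restart} is
a variant of this fact, which we prove by the folklore device of a clock that
restarts the machine.
\end{description}

\paragraph{Related computational models.}
On undirected graphs, synchronous majority dynamics end in a cycle of length at
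most two \citep{GO80}, while block-sequential updates make prediction
PSPACE-complete \citep{GMST16}. \citet{RMRS21} and \citet{EGHK23} study
convergence on restricted directed graphs with more general local functions.
The particular difficulty of our setting is that the rule is monotone and
treats the two opinions alike.

\paragraph{Paper structure.}
Section~\ref{s:model} defines the model, and Section~\ref{s:graphs} gives an
elementary criterion for convergence. Section~\ref{s:complexity} states and
proves the two theorems. Section~\ref{s:end} concludes.

\section{Opinion Diffusion}\label{s:model}

\paragraph{Social Networks.}
We use the model of \citet{CLPT20}.

\begin{definition}[Social Network]
A \emph{social network} is a finite directed graph $(N,E)$ without loops or
parallel edges. Its nodes are also called \emph{agents}, and $u$ is an
\emph{influencer} of $v$ if $(u,v)\in E$. A \emph{labelling} is a map
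$f\colon N\to\{0,1\}$, which gives each agent an opinion.
\end{definition}

\paragraph{Opinion Diffusion Protocol.}
Time is discrete, and $v(t)$ denotes the opinion of $v$ at time $t\ge0$.

\begin{definition}[Synchronous Update]
Starting from a labelling $f$, put $v(0)=f(v)$ for every agent $v$. Put
$v(t+1)=1-v(t)$ if strictly more than half of the influencers of $v$ disagree
with $v$ at time $t$, and $v(t+1)=v(t)$ otherwise. The network \emph{converges}
from $f$ if every agent's opinion is eventually constant.
\end{definition}

Thus an agent with no influencers never changes, and an agent with one
influencer copies it. An agent with two influencers takes the majority of
their opinions and its own. An agent with three takes the majority of theirs.
We will use the identities
\[
\maj(a,b,1)=a\vee b,\qquad \maj(a,b,0)=a\wedge b .
\]
Complementing all opinions commutes with the update, so it does not affect
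convergence.

\section{Graph Restrictions}\label{s:graphs}

Acyclic networks always converge, as \citet{CLPT20} observe. For the same
reason, in any network it is enough to watch a set of agents that meets every
cycle.

\begin{proposition}\label{p:settle}
Let $X\subseteq N$ meet every directed cycle of a social network $(N,E)$. If,
starting from $f$, the opinions of the agents in $X$ are eventually constant,
then the network converges from $f$.
\end{proposition}

\begin{proof}
Use induction along a topological order of $N\setminus X$. Once the influencers
of an agent have stopped changing, the agent switches at most once more,
because after a switch it agrees with most of them.
\end{proof}

\section{The Complexity of Checking Convergence}\label{s:complexity}

The two decision problems are as follows.

\begin{quote}
\textsc{Convergence}. Given a social network and a labelling $f$, decide
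whether the network converges from $f$.

\textsc{Convergence guarantee}. Given a social network, decide whether it fails
to converge from some labelling.
\end{quote}

\begin{theorem}\label{t:conv}
\textsc{Convergence} is PSPACE-complete, even if every agent has at most three
influencers.
\end{theorem}

\begin{theorem}\label{t:guar}
\textsc{Convergence guarantee} is PSPACE-complete, even if every agent has at
most three influencers.
\end{theorem}

Both problems are in PSPACE. There are $2^{|N|}$ labellings, so the network
converges from $f$ exactly when the labelling at time $2^{|N|}$ is a fixed
point. To test this we store only the current labelling and a step counter. For
the second problem we try each $f$ in turn, reusing the space.

\subsection{Ingredients for the hardness proofs}

Fix any language $L$ in PSPACE. From a word $w$ we build a network that
converges from every labelling if $w\in L$, and fails to converge from one
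explicit labelling if $w\notin L$. Below, bit strings are compared
coordinatewise, $\zero$ is the all-zero string, and $F^k$ is the $k$-th iterate
of a map $F$.

\paragraph{Turing machines.}
We first make acceptance visible from every starting point.

\begin{lemma}\label{l:restart}
From $w$ one can construct in polynomial time a Boolean circuit for a map
$F\colon\{0,1\}^n\to\{0,1\}^n$ and a string $s^*\in\{0,1\}^n$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $w\in L$, then for every $s\in\{0,1\}^n$ there is $k\ge0$ such that
$F^k(s)$ begins with $1$;
\item if $w\notin L$, then $F^k(s^*)$ begins with $0$ for every $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a deterministic machine deciding $L$ in polynomial space. Write its
configurations within the space bound for $w$ as strings of $\ell$ bits, with
$\ell$ polynomial in $|w|$, so that the first bit is $1$ exactly when the state
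is accepting. Let $c_0$ be the initial configuration on $w$. Let $\nxt(c)$ be
the successor of $c$ if $c$ is a configuration with a successor within the
space bound, and let $\nxt(c)=c$ otherwise. Put $n=2\ell$, read an $n$-bit
string as a pair $(c,j)$ with a counter $0\le j<2^\ell$, and define
\[
s^*=(c_0,0),\qquad
F(c,j)=\begin{cases}
(\nxt(c),\,j+1)&\text{if } j<2^\ell-1,\\
s^*&\text{if } j=2^\ell-1.
\end{cases}
\]
The run on $w$ halts, so it repeats no configuration and has at most $2^\ell$
of them. The first components along the orbit of $s^*$ are therefore exactly
the configurations of this run, and one of them begins with $1$ if and only if
$w\in L$. This gives (b). It also gives (a), since the counter takes every
orbit through $s^*$.

Finally, $F(s)$ is computable from $w$ and $s$ in polynomial time. For any
polynomial-time algorithm, a circuit simulating it on inputs of a given length
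can be built in time polynomial in that length
\citep[proof of Theorem~6.6]{AB09}. We take this circuit and hard-wire $w$.
\end{proof}

\paragraph{Dual rail encoding.}
Encode $s\in\{0,1\}^n$ by
\[
\enc(s)=(s_1,\dots,s_n,\neg s_1,\dots,\neg s_n).
\]
This string has the same first bit as $s$ and is never $\zero$. Call a circuit
\emph{monotone} if it has only binary \textsc{and} and \textsc{or} gates, and
no constants. The map computed by such a circuit preserves $\le$.

\begin{lemma}\label{l:rail}
From a circuit for $F$ one can construct in polynomial time a monotone circuit
for a map $G\colon\{0,1\}^{2n}\to\{0,1\}^{2n}$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $G(\enc(s))=\enc(F(s))$ for every $s$;
\item $G(y)=\zero$ unless $y\ge\enc(s)$ for some $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the circuit for $F$ using only binary \textsc{and} gates and \textsc{not}
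gates. Represent each value $a$ in it by a pair $(a^+,a^-)$: the $j$-th input
by $(y_j,y_{n+j})$, the value $\neg a$ by $(a^-,a^+)$, and the value
$a\wedge b$ by $(a^+\wedge b^+,\,a^-\vee b^-)$. By De Morgan's law this gives a
monotone circuit $F'$ with $F'(\enc(s))=\enc(F(s))$. Now put
\[
G_i(y)=F'_i(y)\wedge\bigwedge_{j=1}^n\,(y_j\vee y_{n+j})
\qquad(1\le i\le 2n).
\]
The large conjunction is $1$ on every $\enc(s)$, which gives (a). If it is $1$
on $y$, then $y\ge\enc(y_1,\dots,y_n)$, which gives (b).
\end{proof}

\paragraph{Construction of network $\SN$ and labelling $f$.}
We arrange the circuit for $G$ in layers. Its inputs $x_1,\dots,x_{2n}$ form
layer $0$. Number its gates $1,\dots,r$ in topological order and put gate $j$
on layer $2j$. On layer $2r+2$ put new nodes $g_1,\dots,g_{2n}$, with a wire to
$g_i$ from the gate computing $G_i$. Subdivide each wire by one new node on
every layer that it skips. Call these subdividing nodes and the $g_i$
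\emph{relays}; in the circuit, a relay just passes on its input. There are now
$h=2r+3$ layers, and every wire joins consecutive layers. Every original wire
has been subdivided, so the two predecessors of a gate are distinct relays.

The agents of $\SN$ are the nodes of this layered circuit and one more agent,
$\top$, which belongs to no layer. We call $x_1$ the \emph{flag}. The following
table gives all the edges.

\begin{center}
\begin{tabular}{lll}
\hline
Agent & Influencers & Next opinion, if $\top$ holds $1$\\
\hline
$\top$ & none & $1$\\
relay with predecessor $u$ & $u$ & $u$\\
\textsc{or} gate with predecessors $u,v$ & $u,\ v,\ \top$ & $u\vee v$\\
\textsc{and} gate with predecessors $u,v$ & $u,\ v,\ x_1$ & $\maj(u,v,x_1)$\\
the flag $x_1$ & $g_1,\ \top$ & $g_1\vee x_1$\\
$x_i$ for $i\ge2$ & $g_i,\ x_1,\ \top$ & $g_i\vee x_1$\\
\hline
\end{tabular}
\end{center}

In each row the influencers are distinct and differ from the agent itself. So
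$\SN$ is a social network with at most three influencers per agent. Every
directed cycle meets layer $0$, since $\top$ has no influencers and every other
agent outside layer $0$ is influenced only by $\top$ and by earlier layers.

The labelling $f$ gives $1$ to $\top$, the string $\enc(s^*)$ to layer $0$, and
$0$ to everyone else. Both $\SN$ and $f$ are computable from $w$ in polynomial
time.

\subsection{Hardness proofs}

Write $x(t)=(x_1(t),\dots,x_{2n}(t))$. When $\top$ holds $1$, the last column
of the table yields two rules.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item\label{r:up} If $x_1(t)=1$, then all of layer $0$ holds $1$ at every later
time.
\item\label{r:down} If $x_1(t)=0$, then in the update from $t$ to $t+1$ every
gate and relay applies its circuit operation to the preceding layer, and each
$x_i$ copies $g_i$.
\end{enumerate}

\begin{lemma}\label{l:yes}
If $w\in L$, then $\SN$ converges from every labelling.
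\end{lemma}

\begin{proof}
Complementing the labelling if necessary, we may assume that $\top$ holds $1$.
By Proposition~\ref{p:settle} it suffices to show that $x(t)$ is eventually
constant. If the flag is ever $1$, this follows from \ref{r:up}.

Suppose instead that the flag is always $0$. Following the contents of layer
$0$ once round the loop by \ref{r:down}, we get
\[
x(t+h)=G(x(t))\qquad\text{for every } t\ge0 .
\]
If $x(t)\ge\enc(s)$ for some $t$ and $s$, then monotonicity and
Lemma~\ref{l:rail}(a) give
\[
x(t+kh)=G^k(x(t))\ge G^k(\enc(s))=\enc(F^k(s))\qquad\text{for every } k\ge0 .
\]
By Lemma~\ref{l:restart}(a) the right-hand side begins with $1$ for some $k$,
so the flag is $1$ at time $t+kh$, a contradiction. Hence no $x(t)$ lies above
an encoding, and Lemma~\ref{l:rail}(b) gives $x(t+h)=\zero$ for every $t\ge0$.
\end{proof}

\begin{lemma}\label{l:no}
If $w\notin L$, then $\SN$ does not converge from $f$.
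\end{lemma}

\begin{proof}
We claim that at time $t=kh+j$, where $0\le j<h$, layer $j$ holds the values it
has in the circuit on input $\enc(F^k(s^*))$, and all other layers hold only
zeros. This is true at $t=0$. If it is true at time $t$, then $x(t)$ is $\zero$
or $\enc(F^k(s^*))$. By Lemma~\ref{l:restart}(b) the flag is $0$ in both cases,
so \ref{r:down} applies. Each layer of zeros passes zeros to the next layer
round the loop. If $j<h-1$, layer $j$ passes the required values to layer
$j+1$. If $j=h-1$, it passes $G(\enc(F^k(s^*)))=\enc(F^{k+1}(s^*))$ to layer
$0$. The claim follows by induction.

Thus $x(t)\ne\zero$ exactly when $h$ divides $t$. Since $h>1$, the sequence
$x(t)$ is not eventually constant.
\end{proof}

\paragraph{Proof of Theorem~\ref{t:conv}.}
By Lemmas~\ref{l:yes} and~\ref{l:no}, $\SN$ converges from $f$ if and only if
$w\in L$. So $w\mapsto(\SN,f)$ reduces the arbitrary PSPACE language $L$ to
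\textsc{Convergence}, with at most three influencers per agent. Membership was
shown above.\qed

\paragraph{Proof of Theorem~\ref{t:guar}.}
By the same lemmas, $\SN$ fails to converge from some labelling if and only if
$w\notin L$. So $w\mapsto\SN$ reduces the complement of $L$ to
\textsc{Convergence guarantee}, with the same bound on influencers. This proves
hardness because PSPACE is closed under complement. Membership was shown
above.\qed

\section{Conclusions}\label{s:end}

Both convergence problems for synchronous majority diffusion on directed graphs
are PSPACE-complete by a single reduction. The reduction shows slightly more:
given a network and a labelling $f$, it is PSPACE-hard to distinguish
convergence from every labelling from non-convergence from $f$. As with the
original proof, the lower bounds pass to every model that contains this
protocol as a special case, such as weighted majorities or individual
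thresholds.

We leave two questions about sparser networks unanswered. Our gates use three
influencers, and we do not know the complexity when only two are allowed. Also,
$\top$ and the flag influence unboundedly many agents, and it would be
interesting to have an equally short proof with bounded out-degree.

\end{document}
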